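# Temperature versus training time in the separation of class manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian one-hidden-layer networks of proportional width, the distance between the class means in feature space can be nonmonotonic in the temperature. Corti, Pacelli, Rotondo and Gherardi read this peak as an equilibrium version of the inversion seen under gradient descent. We study how far that reading can be taken, for square loss, standard scaling and unit Gaussian priors. (i) For linear activation, orthogonal initialization and load $\alpha<1$, it holds on every dataset up to constants. The change of the squared distance along gradient flow is between $(1-\alpha)/12$ and $4$ times its saddle-point equilibrium value at equal training loss. (ii) The order $1-\alpha$ is optimal. For $1<\alpha<2$ and Gaussian initialization, there are linear examples whose equilibrium squared distance grows by a factor of almost $\alpha$ and comes back, while the dynamical one stays almost constant. (iii) For smooth odd sigmoids, including erf and tanh, the correspondence fails at every sufficiently small load. An arbitrarily small fraction of hard samples can make the late part of the dynamical curve approximate any continuous curve with a finite limit, while the exact posterior curve stays close to one fixed monotonic function.

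---

*Introduction—* A network trained on two classes often pulls their hidden representations apart, and then lets them drift back while it fits the hardest samples. Ciceri et al. [1] documented this inversion and traced it to a set of late-learned samples, called stragglers. An equilibrium description would be valuable, since it would replace a training trajectory by a static computation.

Two lines of theory make such a description plausible. (i) When the number of samples $P$ and the width $N$ grow at fixed load $\alpha=P/N$, Bayesian networks are described by a rescaled kernel. This is exact for linear activation [2,3] and rests on a Gaussian approximation otherwise [4]. (ii) For fixed features, early stopping is quantitatively close to ridge regression [5], although the two paths differ [6]. In that setting the ridge parameter is a temperature.

Corti et al. [7] used the first theory to compute the posterior distance between class means, and found a peak at positive temperature. Appealing to the second, they interpreted it as the counterpart of the dynamical inversion. The comparison of Ref. [5], however, concerns models whose features do not move. Gradient descent and Bayesian inference are known to give different predictors at finite width [8] and different adaptive kernels in mean-field scaling [9]. We know of no result that bounds one separation curve by the other, or shows that this is impossible.

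Here we prove results of both kinds. (i) In orthogonally initialized linear networks with $\alpha<1$, the two curves are comparable on all data. (ii) As the load reaches and exceeds one, linear networks can have large equilibrium peaks with no dynamical counterpart. (iii) In sigmoidal networks at small load, stragglers can shape the dynamical curve at will while barely affecting the equilibrium one. The proofs are in the Supplemental Material (SM), and none assumes Gaussian equivalence.

*Setting of the learning problem—* The inputs $x^\mu$ are the rows of a matrix $X$, and the labels $y_\mu=\pm1$ are balanced. We absorb the input normalization in $X$ and work in the span $\mathbb R^n$ of the inputs, so $n\le P$. The network is $f(x)=v\cdot\sigma(Wx)/\sqrt N$. We write $f$ for the vector of training outputs, $r=y-f$ for the residual, and $\mathcal L=|r|^2/2$ for the loss. The observable of Ref. [7] is

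$$D^2=\Big|\frac2P\sum_\mu y_\mu\,\sigma(Wx^\mu)\Big|^2 .$$

The posterior has density proportional to $e^{-\mathcal L/T}$ with respect to the standard Gaussian prior on $(W,v)$. The dynamics is the gradient flow of $\mathcal L$ in $(W,v)$. It starts either from the prior (*Gaussian initialization*), or with the columns of $(W,v)/\sqrt N$ forming a uniformly random orthonormal frame (*orthogonal initialization*, which needs $n<N$). With $D_0^2$ the prior mean of $D^2$, we compare

$$S_{\rm eq}(T)=\langle D^2\rangle-D_0^2,\qquad S_{\rm gf}(t)=D^2(t)-D^2(0).$$

A family of datasets is a sequence indexed by $P$. Limits are taken as $P,N\to\infty$ at fixed $\alpha$ and $T>0$. Bounds on posterior averages refer to all their limit points, and "w.h.p." means with probability tending to one over the initialization.

*Agreement in linear networks—* Let $\sigma$ be the identity, and put

$$K=XX^\top,\qquad d=\frac2PX^\top y,\qquad b_z=(X^\top X+z)^{-1}X^\top y,\qquad \gamma(z)=1-\frac1N{\rm tr}\frac K{K+z}.$$

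Parametrized by the ridge $z>0$, the term responsible for the peak in Ref. [7] is

$$S_*=\frac{(b_z\cdot d)^2}{Q},\qquad Q^2-\gamma(z)Q=\frac{|b_z|^2}N,\qquad T=zQ, \tag{1}$$

with $Q>0$. For $\alpha<1$, each $T$ corresponds to exactly one $z$, and $S_{\rm eq}-S_*\to0$ if $\|K\|$ stays bounded (Sec. S1).

Gradient flow from orthogonal initialization obeys an exact formula of the same shape. In terms of the current predictor $b=W^\top v/\sqrt N$,

$$S_{\rm gf}=\frac{(b\cdot d)^2}{q},\qquad q^2-2q=\frac{|b|^2}N . \tag{2}$$

The paths $b(t)$ and $b_z$ differ, but they can be compared at equal loss.

**Theorem 1.** *Let $\sigma$ be the identity, $\alpha=P/N<1$ and $d\ne0$, with orthogonal initialization. For each $t>0$ there is a unique temperature $T(t)$ at which $b_z$ has the same loss as $b(t)$. It decreases continuously from $\infty$ to $0$, and*

$$\frac{1-\alpha}{12}\;\le\;\frac{S_{\rm gf}(t)}{S_*(T(t))}\;\le\;4 .$$

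The inequality holds at finite size, with no condition on the spectrum of the data. In particular, if either curve falls by a factor larger than $48/(1-\alpha)$, the other must have an inversion too.

*Equilibrium peaks without a dynamical counterpart—* The constant $2$ in Eq. (2) becomes $\gamma(z)$ in Eq. (1), and $\gamma$ decreases as more directions are fitted. This gives the posterior a separate way of producing a peak.

**Theorem 2.** *Let $\sigma$ be the identity.*

*(a) Let $1/2\le\alpha<1$, with orthogonal initialization. There is a family of datasets on which $S_{\rm gf}$ is strictly increasing, while $S_{\rm eq}\ge1/[2(1-\alpha)]$ at some temperature and $S_{\rm eq}\le8$ at all sufficiently low temperatures.*

*(b) Let $1<\alpha<2$ and $\varepsilon>0$, with Gaussian initialization. There is a family of mutually orthogonal inputs such that, for any balanced labels, $\langle D^2\rangle/D_0^2$ is at least $\alpha-\varepsilon$ at some temperature and at most $1+\varepsilon$ at all sufficiently low temperatures, while w.h.p.*

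$$\sup_{t\ge0}\big|D^2(t)/D_0^2-1\big|\le\varepsilon .$$

By (a), no other monotonic matching of time and temperature can remove the loss of order $1/(1-\alpha)$ in Theorem 1. Part (b) also shows that a large peak need not reflect any structure in the labels, although label randomization suppresses the peak on the datasets of Ref. [7].

*Arbitrary dynamical curves in sigmoidal networks—* We call $\sigma$ a *sigmoid* if it is odd and $C^2$, if $\sigma,\sigma',\sigma''$ are bounded, and if $\sigma'>0$. For a standard Gaussian $w$, set

$$\kappa_0=\mathbb E\,\sigma(w)^2,\qquad \kappa_1=\mathbb E\,\sigma'(w)^2,\qquad \kappa=\kappa_0+\kappa_1 .$$

A *faint copy* of a sample $(x,y)$ is a sample $(\delta x,y)$ with $0<|\delta|<1$. Since $\sigma$ is odd, a negative $\delta$ amounts to a wrong label.

**Theorem 3.** *Let $\sigma$ be a sigmoid, let $F:[0,\infty]\to\mathbb R$ be continuous with $F(0)=0$, and let $\varepsilon>0$. There are $\omega\in(0,\varepsilon)$, $\alpha_0>0$, and a family of datasets made of orthonormal inputs and a fraction at most $\varepsilon$ of faint copies, such that the following holds for every $0<\alpha\le\alpha_0$. For all $T>0$,*

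$$\Big|S_{\rm eq}(T)-\frac{4\kappa_0^2}{(\kappa_0+T)^2}\Big|\le\varepsilon .$$

*For either initialization, w.h.p.,*

$$\sup_{t\ge0}\Big|S_{\rm gf}(t)-\frac{4\kappa_1}{\kappa}\big(1-e^{-\kappa t}\big)^2-F(\omega t)\Big|\le\varepsilon .$$

After its initial rise, the dynamical curve can therefore have any number of inversions of any depth. It can also end below zero, so that training leaves the classes closer than it found them.

The mechanism involves two kernels. At small load, $S_{\rm eq}$ depends only on the kernel $K$ of the random features. The flow also depends on the tangent kernel $G$ of the first layer, and on our datasets

$$\frac{dD^2}{dt}=8\,\frac{y\cdot f}{P}\,\frac{y^\top Gr}{P}+O\big(\sqrt\alpha\,e^{-ct}\big). \tag{3}$$

For linear activation $G=K$. For a sigmoid, the Gaussian Poincaré inequality $\kappa_0\le\kappa_1$ is strict. Fitting a faint copy then causes the two layers to make opposite contributions, of order $(\kappa_1-\kappa_0)/\delta$, to the output on the original sample. They cancel in the output, but the first-layer contribution changes $D^2$.

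*Discussion and conclusions—* Theorem 1 turns the interpretation of Ref. [7] into an inequality, and Theorems 2 and 3 show that its restrictions on the load and on the activation cannot simply be dropped. Neither kind of inversion implies the other in general.

The inversion of Theorem 3 shares two traits with the one in Ref. [1]: it is caused by a small set of late-learned samples, and it is insensitive to the width. Our datasets are constructed, however, and Ref. [1] uses cross-entropy and normalized features. We make no claim about which mechanism dominates in those experiments. We also leave open the best constants in Theorem 1, and its analogue for Gaussian initialization.

---

# Supplemental Material

## S1. Derivation of the comparison for linear activation

**The posterior.** We first recall the known computation [2,3,7]. Put $Q=|v|^2/N$. The likelihood does not involve the components of the columns of $W$ orthogonal to $v$, so

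$$\langle D^2\rangle=(N-1)|d|^2+\big\langle(b\cdot d)^2/Q\big\rangle,\qquad D_0^2=N|d|^2 .$$

Given $Q$, the vector $b$ is Gaussian with mean $b_{T/Q}$ and covariance at most $QI$. Since $|d|^2\le4\|K\|/P$,

$$S_{\rm eq}=\big\langle(b_{T/Q}\cdot d)^2/Q\big\rangle+O(\|K\|/P),$$

and the averaged function is bounded by $4\|K\|/T$. The density of $Q$ is proportional to $Q^{-1}e^{-N\mathcal A(Q)/2}$, where

$$\mathcal A=Q-\log Q+\frac1N\log\det(1+QK/T)+\frac1Ny^\top(T+QK)^{-1}y\;\ge\;Q-\log Q .$$

The equation $\mathcal A'=0$ is the one in Eq. (1). If $\|K\|$ is bounded, pass to a subsequence on which the spectral distribution of $K$, and its version weighted by $y$, converge. By Laplace's method, the limit points of $S_{\rm eq}(T)$ lie in the convex hull of the values of $S_*$ at the solutions of the limiting Eq. (1).

For $\alpha<1$, both $z\gamma(z)>0$ and $z|b_z|$ increase with $z$. Hence

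$$T=\tfrac12\Big[z\gamma+\sqrt{z^2\gamma^2+4z^2|b_z|^2/N}\Big]$$

is an increasing bijection of $(0,\infty)$, and the solution is unique.

**The flow.** Let $g=X^\top r$. From $\dot W=vg^\top/\sqrt N$ and $\dot v=Wg/\sqrt N$ we obtain the closed system

$$\frac{d}{dt}W^\top W=bg^\top+gb^\top,\qquad \frac d{dt}|v|^2=2b\cdot g,\qquad \dot b=\frac{|v|^2+W^\top W}{N}\,g .$$

Substitution shows that its solution from orthogonal initialization is

$$W^\top W=NI+uu^\top,\qquad |v|^2=N+|u|^2,\qquad b=au,$$

where

$$a^2=q=2+|u|^2/N,\qquad \dot u=ag,\qquad \dot a=u\cdot g/N,\qquad u(0)=0 .$$

This proves Eq. (2). The reduced system, and the mirror-flow potential used below, are of the kind introduced in Refs. [10,11] to study the endpoint of training.

By uniqueness of solutions, $g$ never vanishes at finite time. Since $\dot{\mathcal L}\le-2|g|^2$, the loss decreases strictly from $P/2$ to its minimum. The ridge loss covers the same interval strictly monotonically, which gives the asserted $T(t)$. From now on, $z$ is the ridge matched to $t$.

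**Comparison of the denominators.** The vector $b_z$ minimizes $\mathcal L(b)+z|b|^2/2$, so $|b_z|\le|b(t)|$. For the reverse bound, let $U(u)=\frac N3(q^{3/2}-2^{3/2})$. Then $\nabla U=b$ and

$$U\ge\tfrac N3\sqrt q\,(q-2)=\tfrac13|b|\,|u| .$$

For $s\le t$, convexity of $\mathcal L$ in $b$ gives

$$\frac d{ds}\big[U-u\cdot b_z\big]=a\,g\cdot(b-b_z)\le a\big[\mathcal L(b_z)-\mathcal L(b(s))\big]\le0 .$$

Thus $U\le|u||b_z|$ at time $t$, and $|b(t)|\le3|b_z|$.

The positive root of $x^2-\gamma x=|b|^2/N$ is increasing and homogeneous of degree one in $(\gamma,|b|)$. Since $1-\alpha\le\gamma(z)\le1$,

$$Q\le q\le\frac{3Q}{1-\alpha}. \tag{S1}$$

**Comparison of the numerators.** We claim that $f\cdot r=a\,u\cdot g>0$ for $t>0$. Diagonalize $X^\top X$, with eigenvalues $k_l$, choosing signs so that $\psi=X^\top y$ has nonnegative components. Use the time $\tau=\int a^2dt$, with derivatives denoted by primes, and put

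$$h=u'=g/a=\psi/a-X^\top Xu .$$

Solving the linear equations for $u_l$ and $h_l$ gives $u_l\ge0$ and

$$h_l(\tau)=\psi_l\,e^{-k_l\tau}\Big[\frac1{\sqrt2}+\int_0^\tau e^{k_ls}\,(1/a)'(s)\,ds\Big]. \tag{S2}$$

For small $\tau>0$ we have $u\cdot h>0$. Suppose that it has a first zero. Until then $a$ increases strictly, so the bracket in Eq. (S2) is strictly decreasing in $k_l$ and changes sign at some $k_*$. Therefore $(k_l-k_*)u_lh_l\le0$ for all $l$. At the zero we have $a'=0$, and

$$(u\cdot h)'=|h|^2-\sum_l(k_l-k_*)u_lh_l>0 .$$

This is impossible at a first zero, and the claim follows.

The ridge predictor also satisfies $f\cdot r=z|b_z|^2>0$. For both predictors, therefore, $|r|^2\le y\cdot r\le\sqrt P\,|r|$. With the common value $\ell=|r|^2/P<1$, this reads

$$1-\sqrt\ell\le\frac{y\cdot f}P\le1-\ell .$$

The two values of $b\cdot d=2y\cdot f/P$ thus agree within a factor $1+\sqrt\ell\le2$. Together with Eq. (S1), this proves Theorem 1. ∎

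## S2. Construction of the equilibrium peaks

Write $B=|b_z|^2/N$.

**Part (a).** Choose a unit vector $e$ with $(e\cdot y)^2=P/2$. Take $X=K^{1/2}$ with $K=kI-(k-1)ee^\top$ and $k\ge2$. In the proportional limit,

$$\gamma=1-\frac{\alpha k}{k+z},\qquad b_z\cdot d=\frac k{k+z}+\frac1{1+z},\qquad B=\frac\alpha2\Big[\frac k{(k+z)^2}+\frac1{(1+z)^2}\Big].$$

At $z=\sqrt k$ we get $S_*\to1/(1-\alpha)$ as $k\to\infty$. At $z=0$ we have $Q>\sqrt B>1/2$, so $S_*<8$. A large fixed $k$ gives both equilibrium claims.

For the flow, it suffices to show that $\psi\cdot g$ stays positive. Only two coordinates are active, with eigenvalues $k_1=k$ and $k_2=1$. At a first zero of $\psi\cdot g$, Eq. (S2) forces $g_1<0<g_2$. Put $J=\psi_2g_2=-\psi_1g_1>0$. Since $\dot g=-X^\top X(a^2g+\dot au)$,

$$\frac d{dt}\,\psi\cdot g=a^2(k-1)J-\dot a\,(k\psi_1u_1+\psi_2u_2).$$

From $g_2=\psi_2-au_2>0$ we get $0\le\dot a\le u_2g_2/N\le J/(aN)$. The last parenthesis is at most $k\,y\cdot f/a\le kP/a$. As $a^2\ge2$, the derivative is at least $J[2(k-1)-k/2]>0$, a contradiction. ∎

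**Part (b), posterior.** Take $X$ diagonal, with a fraction $1-\eta$ of its entries equal to $\sqrt k$ and the others equal to $\eta\sqrt k$. We choose $\eta$ small and then $k\ge1/\eta$ large. With $\zeta=z/k$, for any labels,

$$\gamma=1-\alpha\Big[\frac{1-\eta}{1+\zeta}+\frac{\eta^3}{\eta^2+\zeta}\Big],\qquad zB=\alpha\zeta\Big[\frac{1-\eta}{(1+\zeta)^2}+\frac{\eta^3}{(\eta^2+\zeta)^2}\Big].$$

If $\vartheta$ is the angle between $b_z$ and $d$, Eq. (1) becomes

$$T^2/z-\gamma T=zB,\qquad S_*/D_0^2=(Q-\gamma)\cos^2\vartheta .$$

At $T=\sqrt\eta$, with $\eta$ small, the first equation has no solution in three ranges:

- For $\zeta\le\eta$, its left side is at least $(\alpha-1)\sqrt\eta/2$ and its right side is at most $3\eta$.
- For $\eta^{1/4}\le\zeta\le4$, its left side is at most $2\sqrt\eta$ and its right side is at least $\eta^{1/4}/50$.
- For $\zeta\ge4$, we have $\gamma\ge3/5$ and its left side is negative.

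Every solution thus has $\eta<\zeta<\eta^{1/4}$. There, $\gamma=1-\alpha+O(\eta^{1/4})$, and the short inputs carry a fraction $O(\eta)$ of both $|b_z|^2$ and $|d|^2$. Hence $S_*/D_0^2\ge\alpha-1-O(\eta^{1/4})$.

The function $zQ(z)$ is positive, continuous, and divergent at infinity. So all solutions tend to $z=0$ as $T\to0$. At $z=0$,

$$\cos^2\vartheta=\frac1{(1-\eta+\eta^3)(1-\eta+1/\eta)}\le2\eta,\qquad Q-\gamma\le|\gamma|+\sqrt B\le3 .$$

This proves the equilibrium claims.

**Part (b), flow.** Constants here depend on $\alpha$ and $\eta$, but not on $k$ or $N$. Let $W_0,v_0$ be the initial weights, $\xi=(W_0W_0^\top)^{-1}v_0$, and $s=v_0\cdot\xi$. Then $s$ has the law of $|v_0|^2/\chi^2_{P-N+1}$, so it tends to $1/(\alpha-1)>1$. By the standard bounds on the extreme singular values of a Gaussian matrix, the event

$$\mathcal E=\big\{cN\le W_0W_0^\top\le CN,\ \ |v_0|^2\le2N,\ \ s\ge1+c\big\}$$

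holds w.h.p. The flow conserves $WW^\top-vv^\top$, so

$$(v\cdot\xi)^2=|W^\top\xi|^2+s^2-s .$$

On $\mathcal E$ we have $|\xi|^2\le s/(cN)$. It follows that $|v(t)|^2\ge c^2N$ at all times, for any real labels.

Rescale $(\bar W,\bar v)=(W,v)/\sqrt N$ and $\tau=kt$. The dynamics becomes the gradient flow of $|\bar y-\bar X\bar W^\top\bar v|^2/2$, where $\bar X=X/\sqrt k$ and $|\bar y|=\sqrt{\alpha/k}$. Its tangent kernel $\bar\Theta$ is at least $\eta^2|\bar v|^2\ge c^2\eta^2$. The residual $\bar r$ therefore decays exponentially, and the speed satisfies

$$(\bar r^\top\bar\Theta\bar r)^{1/2}\le-C\,\frac{d|\bar r|}{d\tau}.$$

So the length of the trajectory after time $\tau$ is at most $Ce^{-c\tau}$.

The same holds for the flow with $\bar y=0$. By Gronwall's inequality up to any time $\tau_0$, the two trajectories stay at all times within Frobenius distance

$$Ce^{C\tau_0}k^{-1/2}+Ce^{-c\tau_0}.$$

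Choosing $\tau_0$ and then $k$ makes this arbitrarily small.

For the zero-label flow and a unit vector $e$, put $L(e)=\int_0^\infty|\bar W'e|\,d\tau$. By Minkowski's inequality, $\sum_eL(e)^2\le C$ over any orthonormal set. The law of this flow and the event $\mathcal E$ are invariant under rotations within each eigenspace of $X$. Hence $\mathbb E[L(e)^2\mathbf 1_{\mathcal E}]\le C/P$ for $e$ in either eigenspace.

Splitting $d$ between the two eigenspaces gives $L(d/|d|)\to0$ in probability. Since $D^2/D_0^2=|\bar Wd|^2/|d|^2$ tends to one at initialization, the claim follows. ∎

## S3. Derivation of the dynamical distance at small load

Replacing $(x^\mu,y_\mu)$ by $(y_\mu x^\mu,1)$ changes neither $\mathcal L$ nor $D^2$, because $\sigma$ is odd. We therefore take $y=\mathbf 1$. Flipping half of the samples restores balanced classes.

We use datasets made of blocks. Block $j$ contains the coordinate vector $e_j$, alone or with one copy $\delta e_j$, where $\delta$ ranges over a fixed finite set. Its feature map is

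$$\phi_j(w)=\sigma(w)\qquad\text{or}\qquad\phi_j(w)=(\sigma(w),\sigma(\delta w))^\top .$$

Put $\chi_j=\mathbf 1\cdot\phi_j$, $K_j=\mathbb E\,\phi_j\phi_j^\top$ and $G_j=\mathbb E\,\phi_j'\phi_j'^\top$. Let $K$ and $G$ be the corresponding block-diagonal matrices, and $\Theta=K+G$. In Secs. S3 and S4, constants depend only on $\sigma$ and the set of block types.

**Proposition.** *Assume that all $K_j$ and $G_j$ are positive definite. For all sufficiently small $\alpha$ and either initialization, w.h.p.,*

$$\sup_t\Big|S_{\rm gf}(t)-8\int_0^tm(s)\rho(s)\,ds\Big|\le C\sqrt\alpha, \tag{S3}$$

*where $m(t)=\mathbf 1^\top(1-e^{-\Theta t})\mathbf 1/P$ and $\rho(t)=\mathbf 1^\top Ge^{-\Theta t}\mathbf 1/P$. Moreover, for all $T>0$,*

$$\limsup_{N\to\infty}\big|S_{\rm eq}(T)-4m_T^2\big|\le C\alpha^{1/4},\qquad m_T=\frac1P\mathbf 1^\top K(K+T)^{-1}\mathbf 1 . \tag{S4}$$

We prove Eq. (S3) here and Eq. (S4) in the next section. Let $\Phi$ and $\Psi$ be the $N\times P$ matrices with blocks $\phi_j(W_{ij})^\top$ and $\chi_j'(W_{ij})\phi_j'(W_{ij})^\top$. Define

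$$\Delta=\frac2P\Phi\mathbf 1,\qquad \hat G_j=\frac1N\sum_iv_i^2\,(\phi_j'\phi_j'^\top)(W_{ij}),\qquad \hat\Theta=\frac{\Phi^\top\Phi}N+\hat G .$$

Then $D^2=|\Delta|^2$, and the flow gives exactly

$$\dot r=-\hat\Theta r,\qquad \dot\Delta_i=\frac{2v_i}{P\sqrt N}(\Psi r)_i .$$

The matrices $\Phi$ and $\Psi$ are Lipschitz functions of $W$ in Frobenius norm. Changing $v$ and the column $w_j$ of $W$ to $\tilde v$ and $\tilde w_j$ changes $\hat G_j$ by at most

$$\frac CN\big(|v-\tilde v|\,|v+\tilde v|+\|v\|_4^2\,|w_j-\tilde w_j|\big). \tag{S5}$$

**Initialization.** Both initializations have three standard properties.

1. The law of $(W,v)$ is invariant under sign changes of the columns of $W$.
2. A 1-Lipschitz function of $W$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$. In the orthogonal case this is concentration on $SO(N)$ [13].
3. Gram–Schmidt couples each pair $(v,w_j)$ to two independent standard Gaussian vectors. The distance between the pairs has bounded mean, and is below $\log N$ with probability $1-o(1/N)$.

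We claim that w.h.p., at $t=0$,

$$\Big\|\frac{\Phi^\top\Phi}N-K\Big\|+\|\hat G-G\|\le C\sqrt\alpha,\qquad \big\|\Psi-\mathbf 1_N(G\mathbf 1)^\top\big\|\le C\sqrt N . \tag{S6}$$

By properties 1 and 3, $\mathbb E\,\Phi^\top\Phi/N$ is block diagonal and equals $K+O(N^{-1/2})$. By property 3, the entries of $\mathbb E\Psi-\mathbf 1_N(G\mathbf 1)^\top$ are $O(N^{-1/2})$. Now let $u,u'$ range over $1/4$-nets of the unit spheres. Apply property 2 to $|\Phi u|$ with $s=C\sqrt P$, and to $u'^\top\Psi u$ with $s=C\sqrt N$. A union bound gives the estimates on $\Phi$ and $\Psi$. For $\hat G$, use a fourth-moment bound for the Gaussian pair, then Eq. (S5), and a union bound over $j$.

In addition, w.h.p. at $t=0$,

$$|v|^2+\|v\|_4^4\le CN,\qquad \|v\|_\infty\le2\log N,\qquad |f|\le C\sqrt P .$$

The last bound holds because, given $W$, the vector $v$ is Gaussian or uniform on a sphere of radius $\sqrt N$ in at least $N/2$ dimensions. Finally, property 1 and Hoeffding's inequality give $\|\Delta\|_\infty=o(1)$. They also show that the sum of the block outputs $f_j$ over each type is $o(P)$.

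**Evolution.** We start with the usual lazy-training bootstrap [12]. As long as $(W,v)$ is within distance $C_1\sqrt P$ of its initial value, the Lipschitz bounds and Eq. (S5) preserve Eq. (S6), with a constant depending on $C_1$. For small $\alpha$ this gives $\Theta/2\le\hat\Theta\le2\Theta$, and so $|r|\le C\sqrt Pe^{-ct}$.

The speed is $(r^\top\hat\Theta r)^{1/2}$. The trajectory therefore has length at most $C_2\sqrt P$, with $C_2$ independent of $C_1$. Taking $C_1=2C_2$, all these bounds hold for all times. Duhamel's formula then gives

$$\big|r(t)-e^{-\Theta t}(\mathbf 1-f(0))\big|\le C\sqrt{\alpha P}\,e^{-ct}. \tag{S7}$$

Next, $|v_i|\le C\sqrt P$ and $|(\Psi r)_i|\le CPe^{-ct}$. Integrating $\dot\Delta_i$ yields $\|\Delta\|_\infty\le C\sqrt\alpha$. Also $|\Delta|\le C/\sqrt\alpha$, by Eq. (S6). For large $N$, the entrywise product thus satisfies

$$|\Delta\odot v|\le2|\Delta|\log N+\|\Delta\|_\infty|v-v(0)|\le C\sqrt{\alpha P}.$$

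Now consider

$$\frac{dD^2}{dt}=\frac4{P\sqrt N}(\Delta\odot v)^\top\Psi r .$$

Replacing $\Psi$ by $\mathbf 1_N(G\mathbf 1)^\top$ costs at most $C\sqrt\alpha\,e^{-ct}$. Since $\Delta\cdot v/\sqrt N=2\,\mathbf 1\cdot f/P$, we obtain Eq. (3).

Insert Eq. (S7) in Eq. (3) and integrate. The terms containing $f(0)$ depend only on its sums over types, so they contribute $o(1)$ uniformly in $t$. This proves Eq. (S3). ∎

## S4. Derivation of the posterior distance at small load

Given $v$, the columns of $W$ are independent under the posterior. Put $\nu_i=v_i/\sqrt N$, and let $p\in\{1,2\}$ be the size of block $j$. Define $Z_j$ as $(1+T)^{p/2}$ times the prior density, given $v$, of

$$\sum_i\nu_i\phi_j(W_{ij})+\mathcal N(0,TI_p).$$

Let $Z_j^{(i)}$ be the same function with neuron $i$ omitted. Let $Z_j^\infty$ be the density of $\mathcal N(0,K_j+T)$, with the same prefactor. Uniformly in $T$, we have $Z_j^\infty(\mathbf 1)\ge c$, and $Z_j^\infty$ is bounded in $C^2$.

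**A local limit estimate.** Since $G_j>0$, the vectors $\phi_j'(w)$ span $\mathbb R^p$. A sum of $p$ independent copies of $\phi_j(w)$ therefore has an absolutely continuous component. Together with $K_j>0$, this shows that the characteristic function $\lambda_j$ of $\phi_j(w)$ obeys

$$|\lambda_j(\xi)|\le e^{-c\min(1,|\xi|^2)}. \tag{S8}$$

Because $\phi_j$ is odd and bounded, we also have $|\lambda_j(\xi)-e^{-\xi^\top K_j\xi/2}|\le C|\xi|^4$.

Let $M$ be the $\lceil N/2\rceil$-th largest of the $|v_i|$. For small $\zeta>0$, call $v$ *good* if

$$\big||\nu|^2-1\big|\le\zeta,\qquad \|\nu\|_\infty\le\zeta,\qquad M\ge1/2 .$$

For good $v$, consider the difference between $\prod_i\lambda_j(\nu_i\xi)$ and $e^{-\xi^\top K_j\xi/2}$, with or without one factor omitted. By telescoping it is at most $C\zeta(|\xi|^2+|\xi|^4)$. By Eq. (S8) it is also at most $2e^{-c\min(N,|\xi|^2)}$. Use the geometric mean of these bounds in the Fourier inversion formula, which contains the factor $e^{-T|\xi|^2/2}$. This gives

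$$\|Z_j-Z_j^\infty\|_{C^2}+\|Z_j^{(i)}-Z_j^\infty\|_{C^2}\le C\sqrt\zeta \tag{S9}$$

for all large $N$. How large $N$ must be depends on $T$ and $\zeta$, but $C$ does not.

**The posterior readout is good.** For arbitrary $v$ and large $N$, Eq. (S8) and Fourier inversion give $Z_j(\mathbf 1)\le C\max(1,1/M)^p$. For good $v$, Eq. (S9) gives $Z_j(\mathbf 1)\ge c$. The posterior density of $v$ relative to its prior is proportional to $\prod_jZ_j(\mathbf 1)$, so it is at most $C^P\max(1,1/M)^P$.

Under the prior, $\Pr(M\le s)\le(4s)^{N/2}$. For $\alpha<1/8$, the density therefore has $L^2$ norm at most $e^{CP}$. The prior probability that $v$ is not good is at most $e^{-c\zeta^2N}$ for large $N$.

Choose $\zeta$ to be a large constant times $\sqrt\alpha$. By Cauchy–Schwarz, the posterior probability that $v$ is not good is exponentially small. Since $D^2\le CN$, that event can be ignored.

**Moments given a good readout.** For a bounded function $\varphi$ with Gaussian mean zero, Taylor's formula gives

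$$\langle\varphi(W_{ij})\mid v\rangle=\frac{\mathbb E\big[\varphi(w)Z_j^{(i)}(\mathbf 1-\nu_i\phi_j(w))\big]}{Z_j(\mathbf 1)}=-\nu_i\,\mathbb E[\varphi\,\phi_j^\top]\frac{\nabla Z_j^{(i)}(\mathbf 1)}{Z_j(\mathbf 1)}+O(\nu_i^2).$$

For $\varphi=\chi_j$, Eq. (S9) turns this into

$$\langle\chi_j(W_{ij})\mid v\rangle=\nu_i\big[\mathbf 1^\top K_j(K_j+T)^{-1}\mathbf 1+O(\sqrt\zeta)\big].$$

For $\varphi=\chi_j^2-\mathbb E\chi_j^2$, the linear term vanishes by parity. The conditional variance of $\chi_j(W_{ij})$ is thus $\mathbb E\chi_j^2+O(\nu_i^2)$. Independence of the columns now yields

$$\langle D^2\mid v\rangle=\frac{4N}{P^2}\sum_j\mathbb E\chi_j^2+O(1/P)+4m_T^2+O(\sqrt\zeta).$$

The first term is $D_0^2$, and Eq. (S4) follows. ∎

## S5. Construction of the prescribed curve

Let $c_1=\mathbb E\sigma'(w)=\mathbb E[w\sigma(w)]>0$. A sigmoid is odd and not linear, so its Hermite expansion gives $c_1^2<\kappa_0<\kappa_1$.

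For a block with a faint copy, put $\eta=\delta\sigma'(0)$. As $\eta\to0$, entry by entry,

$$K_j\sim\begin{pmatrix}\kappa_0&c_1\eta\\c_1\eta&\eta^2\end{pmatrix},\qquad G_j\sim\begin{pmatrix}\kappa_1&c_1\eta\\c_1\eta&\eta^2\end{pmatrix}.$$

Both matrices are positive definite for small $\eta\neq0$. Their sum $\Theta_j$ has one eigenvalue tending to $\kappa$. The other is

$$\lambda\sim\mu\eta^2,\qquad \mu=2-4c_1^2/\kappa>0,$$

with unit eigenvector $u=(-2c_1\eta/\kappa+o(\eta),\,1+o(1))$. Consequently $u\cdot\mathbf 1\to1$ and $\mathbf 1^\top G_ju\sim-c_1\eta(\kappa_1-\kappa_0)/\kappa$. This gives

$$\mathbf 1^\top G_je^{-\Theta_jt}\mathbf 1=O(e^{-\kappa t/2})-\frac{\Gamma+o(1)}\eta\,\lambda e^{-\lambda t},\qquad \Gamma=\frac{c_1(\kappa_1-\kappa_0)}{\kappa\mu}>0 . \tag{S10}$$

Apply the Weierstrass theorem in the variable $e^{-s}$. Since $F(0)=0$, there is a finite sum with

$$\sup_{s\ge0}\Big|F(s)-\sum_{l\ge1}A_l(1-e^{-ls})\Big|\le\varepsilon/3 .$$

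For each $A_l\ne0$, include $\lfloor\pi_lP\rfloor$ blocks with a faint copy, where

$$\eta_l=-{\rm sgn}(A_l)\sqrt{l\omega/\mu},\qquad \pi_l=\frac{|A_l\eta_l|}{8\Gamma}.$$

All remaining blocks are single points. The fraction of faint copies is $O(\sqrt\omega)$. Hence, uniformly in $t$ and $T$,

$$m(t)=1-e^{-\kappa t}+O(\sqrt\omega),\qquad m_T=\frac{\kappa_0}{\kappa_0+T}+O(\sqrt\omega).$$

By Eq. (S10), as $P\to\infty$ and then $\omega\to0$,

$$8\rho(t)=8\kappa_1e^{-\kappa t}+\sum_lA_l\,l\omega\,e^{-l\omega t}+o(1)\qquad\text{in }L^1(0,\infty).$$

The product of $e^{-\kappa t}$ with the sum has integral $O(\omega)$. Therefore, uniformly in $t$,

$$8\int_0^tm\rho=\frac{4\kappa_1}\kappa\big(1-e^{-\kappa t}\big)^2+\sum_lA_l\big(1-e^{-l\omega t}\big)+o(1).$$

Fix $\omega<\varepsilon$ so small that this error, the error in $4m_T^2$, and the fraction of faint copies are all below $\varepsilon/3$. The block types are now fixed, and so is the constant $C$ of the Proposition. Choose $\alpha_0$ within its range of validity, with $C\alpha_0^{1/4}<\varepsilon/3$. Equations (S3) and (S4) then give Theorem 3. ∎
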